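# Density-One Convergence of a Modified PRP Conjugate Gradient Method on Bounded Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Zou, and Song proved that their modified PRP method, which has a parameter $m\in(0,1)$, produces a subsequence of gradients tending to zero under the Wolfe line search. We show that this subsequence can be taken to have density one whenever the objective is continuously differentiable and the initial level set is bounded. If the gradient is also Lipschitz continuous and $m<1/2$, then at most $(\ln\frac{1-m}{m}+o(1))N/\ln\ln N$ of the first $N$ gradient norms exceed a fixed tolerance. A smooth function of two variables, with suitable strong Wolfe steps, attains this bound, including its constant. Under the same assumptions, the $p$-quantile of the first $N$ gradient norms is $O(N^{-1/2})$ for $p<\ln(1-m)/\ln m$, while above this threshold its worst-case order in dimension three is $1/\ln N$. Density-one convergence also holds for the PRP$^+$ and HS$^+$ methods with sufficient descent and a cap on the parameter, and it can fail without the cap.

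## 1. Introduction

Nonlinear conjugate gradient methods store only a few vectors, which makes them a common choice for large problems of the form

$$\min_{x\in R^n} f(x). \tag{1.1}$$

Throughout, $f:R^n\to R$ is continuously differentiable with gradient $g$. The methods generate points

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0, \tag{1.2}$$

along the directions

$$d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{1.3}$$

where $g_k=g(x_k)$. Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The Polak-Ribière-Polyak (PRP) [1, 2] and Hestenes-Stiefel (HS) [3] parameters are

$$\beta_{k+1}^{\rm PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\qquad \beta_{k+1}^{\rm HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}. \tag{1.4}$$

Powell [4] showed that the PRP method can stay away from all stationary points of a nonconvex function. Gilbert and Nocedal [5] analyzed the PRP$^+$ and HS$^+$ methods, which use the positive parts of (1.4). Assuming a bounded level set, a Lipschitz gradient, Wolfe steps, and sufficient descent, they proved

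$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.5}$$

Dai et al. [6] weakened sufficient descent to descent for strong Wolfe steps. Yu et al. [7] obtained (1.5) for the VPRP parameter

$$\beta_{k+1}^{\rm VPRP}=\frac{\max\{0,\|g_{k+1}\|^2-|g_{k+1}^Tg_k|\}}{\nu|g_{k+1}^Td_k|+\|g_k\|^2},\qquad \nu>1. \tag{1.6}$$

Liu, Zou, and Song [8] introduced a related method, called MPRP, with a cutoff $m\in(0,1)$. Their main result [8, Theorem 3.5] is again (1.5), for Wolfe steps, a bounded level set, and a Lipschitz gradient.

Stronger results are available for other directions or line searches. Grippo and Lucidi [9] designed a line search under which the PRP gradients tend to zero. Li and Zhou [10] proved strong convergence of a three-term method, and Li et al. [11] treated non-Lipschitz gradients with another modified PRP direction. Complexity bounds for methods with restart tests are given in [12–14]. These results do not cover MPRP with general Wolfe steps. Indeed, we shall see that its gradients need not tend to zero when $m<1/2$.

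Statement (1.5) allows nearly stationary iterates to be arbitrarily rare. We determine how frequent they must be. Define

$$B_N(\varepsilon)=\#\{k\le N:\|g_k\|\ge\varepsilon\}. \tag{1.7}$$

For $0<p<1$, let $G_N(p)$ be the $\lceil pN\rceil$-th smallest of $\|g_1\|,\dots,\|g_N\|$. A set of indices has *density one* if it contains $N-o(N)$ of the first $N$ indices. For MPRP with Wolfe steps and a bounded level set, we prove the following.

1. For every $m\in(0,1)$, the gradients tend to zero along a set of density one. No Lipschitz condition is needed.
2. If the gradient is Lipschitz and $m<1/2$, then for every $\varepsilon>0$,
$$\limsup_{N\to\infty}\frac{\ln\ln N}{N}B_N(\varepsilon)\le\ln\frac{1-m}{m}.$$
Equality can occur for a $C^\infty$ function on $R^2$.
3. Under the assumptions of item 2, $G_N(p)=O(N^{-1/2})$ for $p<\ln(1-m)/\ln m$, and $G_N(p)=O(1/\ln N)$ for every $p<1$. For each $p$ above the threshold, the order $1/\ln N$ is attained in $R^3$.

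We also show that no such improvement is possible for the whole Gilbert-Nocedal class. For PRP$^+$, HS$^+$, and VPRP, the gradients can stay bounded away from zero along a set of density one.

The closest counting results we know are those of Byrd and Nocedal [15] for BFGS and of Dai [16] for the Dai-Yuan method. They concern the quality of the search direction on a fixed fraction of the iterations. Our proofs combine their idea of counting through a product of growth factors with the estimate of Gilbert and Nocedal for changes of direction.

Section 2 recalls the method and bounds its parameter. Section 3 proves the convergence results, Section 4 constructs the extremal examples, and Section 5 concludes.

## 2. Modified PRP Method

For $m\in(0,1)$, the parameter of [8] is

$$\beta_{k+1}^{\rm MPRP}=\begin{cases}\dfrac{\|g_{k+1}\|^2-|g_{k+1}^Tg_k|}{\max\{0,g_{k+1}^Td_k\}+\|g_k\|^2},& m\|g_{k+1}\|^2\le|g_{k+1}^Tg_k|\le\|g_{k+1}\|^2,\\[2mm] 0,&\text{otherwise.}\end{cases} \tag{2.1}$$

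### 2.1. The MPRP Algorithm

*Step 1.* Choose $x_1$, and put $d_1=-g_1$ and $k=1$.

*Step 2.* Stop if $g_k=0$. Otherwise find a step $\alpha_k$ and form $x_{k+1}$ by (1.2).

*Step 3.* Form $d_{k+1}$ from (1.3) and (2.1), increase $k$ by one, and return to Step 2.

We consider only infinite runs, so $g_k\neq0$ for all $k$. Fix $0<\delta<\sigma<1$. A *Wolfe step* satisfies

$$f(x_{k+1})\le f(x_k)+\delta g_k^Ts_k, \tag{2.2}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{2.3}$$

A *strong Wolfe step* satisfies (2.2) and

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k. \tag{2.4}$$

Our analysis uses only the following inequalities, in which $c,\kappa,b,a$ are positive constants:

$$g_k^Td_k\le-c\|g_k\|^2, \tag{2.5}$$

$$0\le\beta_{k+1}\le\kappa\frac{\|g_{k+1}\|\,\|y_k\|}{\|g_k\|^2}, \tag{2.6}$$

$$0\le\beta_{k+1}\le b\frac{\|g_{k+1}\|}{\|g_k\|}, \tag{2.7}$$

$$0\le\beta_{k+1}\le a\frac{\|g_{k+1}\|^2}{\|g_k\|^2}. \tag{2.8}$$

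**Theorem 2.1.** *For any steps, MPRP satisfies (2.5)–(2.8) with $c=m$, $\kappa=1$, $b=(1-m)/m$, and $a=1-m$.*

*Proof.* The claims are clear for $d_1$ and whenever $\beta_{k+1}=0$. Otherwise, the denominator in (2.1) is at least $\|g_k\|^2$. The numerator is at most $g_{k+1}^Ty_k$ and at most $(1-m)\|g_{k+1}\|^2$. This gives (2.6) and (2.8). The condition in (2.1) implies $m\|g_{k+1}\|\le\|g_k\|$, so (2.8) gives (2.7).

Finally, $\beta_{k+1}g_{k+1}^Td_k$ is at most the numerator in (2.1). Hence $g_{k+1}^Td_{k+1}\le-m\|g_{k+1}\|^2$. □

The descent estimate is due to [8]. It is stated there with constant $1$, but the proof there yields $m$.

For a method with $\beta_k\ge0$ that satisfies (2.5), put

$$u_k=\frac{d_k}{\|d_k\|},\qquad t_k=\frac{\|d_k\|}{\|g_k\|},\qquad \ell_k=\frac{\|g_k\|}{t_k}.$$

Then $t_1=1$ and $c\ell_k\le|g_k^Tu_k|\le\|g_k\|$. The triangle inequality in (1.3) gives

$$t_{k+1}\le1+\beta_{k+1}\frac{\|g_k\|}{\|g_{k+1}\|}\,t_k. \tag{2.9}$$

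We also use the estimate from [5],

$$\|u_{k+1}-u_k\|\le\frac{2}{t_{k+1}}. \tag{2.10}$$

To see it, note that $\|u_{k+1}-\lambda u_k\|=1/t_{k+1}$ for $\lambda=\beta_{k+1}\|d_k\|/\|d_{k+1}\|\ge0$. This forces $|1-\lambda|\le1/t_{k+1}$.

## 3. Global Convergence of the Modified PRP Method

The hypotheses of [8] are as follows.

**Assumption H.**

(i) The set $\Omega=\{x:f(x)\le f(x_1)\}$ is bounded.

(ii) The gradient is Lipschitz continuous, with constant $L$, on a neighborhood of $\Omega$.

Under (i), $\Omega$ is compact. Let $D$ be its diameter. For each $\eta>0$, uniform continuity gives $C_\eta\geq 0$ with $\|g(x)-g(x')\|\le\eta+C_\eta\|x-x'\|$ on $\Omega$. Taking the infimum over $\eta$ yields a concave nondecreasing function $\omega$, with $\omega(r)\to0$ as $r\to0$, such that

$$\|y_k\|\le\omega(\|s_k\|). \tag{3.1}$$

Under (ii) we take $\omega(r)=Lr$.

In Lemmas 3.1–3.4, we consider any method (1.2)-(1.3) with Wolfe steps that satisfies (2.5), and we assume H(i). The first lemma is a form of Zoutendijk's condition [17].

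**Lemma 3.1.** *We have $\ell_k\to0$. If H(ii) also holds, then*

$$\sum_{k\ge1}\ell_k^2\le Z:=\frac{L\,(f(x_1)-\inf f)}{\delta(1-\sigma)c^2}. \tag{3.2}$$

*Proof.* Conditions (2.2), (2.3), and (2.5) give

$$f(x_k)-f(x_{k+1})\ge\delta c\,\ell_k\|s_k\|,\qquad \|y_k\|\ge(1-\sigma)c\,\ell_k.$$

Suppose that $\ell_k$ is bounded away from zero on a subsequence. The first inequality gives $s_k\to0$ there, so $y_k\to0$ there, contrary to the second. Under H(ii), substitute $\|s_k\|\ge\|y_k\|/L$ in the first inequality and sum. □

Next we bound the distance travelled while $t_k$ is large.

**Lemma 3.2.** *Suppose that (2.7) holds with $b\ge1$, and put $C_0=2D(\ln(b+1)+4)$. For all $T>1$ and $N\ge1$,*

$$\sum_{k\le N,\ t_k\ge T^2}\|s_k\|\le\frac{C_0N}{\ln T}. \tag{3.3}$$

*Proof.* Put $M_k=\max\{t_k,T\}$. By (2.7) and (2.9), $t_{k+1}\le1+bt_k$, so

$$M_{k+1}\le(b+1/T)M_k. \tag{3.4}$$

Consider the maximal intervals of integers in $[1,N]$ on which $t_k>T$, and keep those that contain an index with $t_k\ge T^2$. Since $t_1=1$, each such interval $I$ is preceded by an index with $M_k=T$. Thus $T^2\le(b+1)^{|I|}T$ by (3.4). It follows that there are at most $N\ln(b+1)/\ln T$ such intervals.

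Cut each $I$ into at most $1+4|I|/T$ pieces, each consisting of at most $\lceil T/4\rceil$ consecutive indices. If a piece starts at $i$, then (2.10) gives $\|u_k-u_i\|\le1/2$ throughout the piece, and so $u_i^Tu_k\ge1/2$. Summing over the piece,

$$\sum\|s_k\|\le2u_i^T\sum s_k\le2D.$$

There are at most $N\ln(b+1)/\ln T+4N/T$ pieces in all. Since $T\ge\ln T$, (3.3) follows. □

A short step from a point with a large gradient reduces $t_k$ sharply, whereas (2.7) lets it recover only at a geometric rate. The next lemma compares these two effects.

**Lemma 3.3.** *Suppose that (2.6) and (2.7) hold with $b\ge1$. For $\varepsilon>0$, $T>1$, and $N\ge1$, let*

$$S=\{k\le N:\|g_k\|\ge\varepsilon,\ t_k\ge T^2\},\qquad\theta=|S|/N.$$

*Then*

$$B_N(\varepsilon)\le\theta N+\#\{k:\ell_k>\varepsilon/T^2\}. \tag{3.5}$$

*If $\theta>0$, then also*

$$\Big(b+\frac1T\Big)^{-1/\theta}\le\frac1T+\frac{\kappa}{\varepsilon}\,\omega\Big(\frac{C_0}{\theta\ln T}\Big). \tag{3.6}$$

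*Proof.* If $\|g_k\|\ge\varepsilon$ and $t_k<T^2$, then $\ell_k>\varepsilon/T^2$. This proves (3.5).

For $k\in S$ we have $M_k=t_k\ge T^2$. Hence (2.6), (2.9), and (3.1) give

$$\frac{M_{k+1}}{M_k}\le\frac{T+\kappa\,\omega(\|s_k\|)\,t_k/\varepsilon}{t_k}\le\frac1T+\frac\kappa\varepsilon\,\omega(\|s_k\|).$$

Use (3.4) for the other indices and multiply over $k\le N$. Since $M_{N+1}\ge T=M_1$,

$$1\le\Big(b+\frac1T\Big)^N\prod_{k\in S}\Big(\frac1T+\frac\kappa\varepsilon\,\omega(\|s_k\|)\Big).$$

By Lemma 3.2, the mean of $\|s_k\|$ over $S$ is at most $C_0/(\theta\ln T)$. The arithmetic-geometric mean inequality and the concavity and monotonicity of $\omega$ therefore bound the product by the right side of (3.6) raised to the power $\theta N$. This proves (3.6). □

**Lemma 3.4.** *Suppose that H(ii), (2.7), and (2.8) hold with $a<1\le b$. For $T>1/(1-a)$, put*

$$\rho_T=\frac{-\ln(a+1/T)}{\ln(b+1/T)-\ln(a+1/T)}.$$

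*Then, for all $\varepsilon>0$ and $N\ge1$,*

$$B_N(\varepsilon)\le(1-\rho_T)N+\frac{ZT^4}{\varepsilon^2}. \tag{3.7}$$

*Proof.* Define $U_k=t_k\min\{1,\varepsilon/\|g_k\|\}$. If $\|g_k\|<\varepsilon$, then $U_{k+1}\le t_{k+1}\le1+bU_k$. If $\|g_k\|\ge\varepsilon$, then $U_k=\varepsilon/\ell_k$, and (2.8) and (2.9) give

$$U_{k+1}\le1+a\frac{\varepsilon t_k}{\|g_k\|}=1+aU_k.$$

Thus $\max\{U_k,T\}$ is multiplied by at most $b+1/T$ in every step. The factor is at most $a+1/T$ when $\|g_k\|\ge\varepsilon$ and $U_k\ge T^2$. Let $h$ count the indices $k\le N$ of this last kind. Since $U_1\le1$,

$$1\le(b+1/T)^{N-h}(a+1/T)^h,$$

so $h\le(1-\rho_T)N$. Every other index counted by $B_N(\varepsilon)$ has $\ell_k>\varepsilon/T^2$. By (3.2), there are at most $ZT^4/\varepsilon^2$ of these. □

**Theorem 3.5.** *Let a method (1.2)-(1.3) with Wolfe steps satisfy (2.5)–(2.7) with $b\ge1$, and suppose that H(i) holds. Then $g_k\to0$ along a set of density one. If H(ii) also holds, then*

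$$\limsup_{N\to\infty}\frac{\ln\ln N}{N}B_N(\varepsilon)\le\ln b\qquad(\varepsilon>0), \tag{3.8}$$

$$G_N(p)=O(1/\ln N)\qquad(0<p<1). \tag{3.9}$$

*Proof.* Suppose that $\limsup B_N(\varepsilon)/N>\theta_0>0$ for some $\varepsilon$. For each fixed $T$, the last term of (3.5) is finite by Lemma 3.1. Hence $\theta\ge\theta_0$ for some $N$, and (3.6) gives

$$(b+1)^{-1/\theta_0}\le\frac1T+\frac\kappa\varepsilon\,\omega\Big(\frac{C_0}{\theta_0\ln T}\Big). \tag{3.10}$$

The right side tends to zero as $T\to\infty$, a contradiction. So $B_N(\varepsilon)=o(N)$ for every $\varepsilon>0$.

Choose $N_1<N_2<\cdots$ with $B_N(1/i)\le N/i$ for $N\ge N_i$. Delete the indices $k\in(N_i,N_{i+1}]$ for which $\|g_k\|\ge1/i$. For $N\in(N_i,N_{i+1}]$, at most $N/i$ indices up to $N$ have been deleted. The remaining set has density one, and $g_k\to0$ along it.

Now assume H(ii) and take $T=N^{1/8}$. By (3.2) and (3.5),

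$$B_N(\varepsilon)\le\theta N+Z\sqrt N/\varepsilon^2. \tag{3.11}$$

Fix $\varepsilon$. If $\theta>0$, the right side of (3.6) is at most $C/(\theta\ln N)$, where $C=8+8\kappa LC_0/\varepsilon$. Taking logarithms,

$$\theta\ln\ln N\le\ln(b+N^{-1/8})+\theta\ln(C/\theta).$$

This also holds for $\theta=0$ if the last term is read as zero. The right side is bounded, so $\theta\to0$. Then $\theta\ln(C/\theta)\to0$, and hence $\limsup\theta\ln\ln N\le\ln b$. Together with (3.11), this proves (3.8).

Finally, take $\varepsilon=G_N(p)$, so that $B_N(\varepsilon)\ge(1-p)N$, and put $\theta_0=(1-p)/2$. If $\theta<\theta_0$, then (3.11) gives $\varepsilon=O(N^{-1/4})$. Otherwise (3.10) holds and reads

$$(b+1)^{-1/\theta_0}\le N^{-1/8}+\frac{8\kappa LC_0}{\varepsilon\,\theta_0\ln N}.$$

In both cases $\varepsilon=O(1/\ln N)$. □

We can now state the main result.

**Theorem 3.6.** *Let $m\in(0,1)$, and let $\{x_k\}$ be generated by MPRP with Wolfe steps. Put*

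$$b=\max\Big\{1,\frac{1-m}{m}\Big\},\qquad\rho=\min\Big\{1,\frac{\ln(1-m)}{\ln m}\Big\}.$$

*Under H(i), $g_k\to0$ along a set of density one. Under the whole of Assumption H,*

$$\limsup_{N\to\infty}\frac{\ln\ln N}{N}B_N(\varepsilon)\le\ln b\quad\text{for every }\varepsilon>0, \tag{3.12}$$

$$G_N(p)=\begin{cases}O(N^{-1/2}),&0<p<\rho,\\ O(1/\ln N),&\rho\le p<1.\end{cases} \tag{3.13}$$

*Proof.* By Theorems 2.1 and 3.5, only the first case of (3.13) remains. With $a=1-m$, we have $\rho_T\to\rho$ as $T\to\infty$. Fix $T>1/m$ with $\rho_T>p$, and apply (3.7) with $\varepsilon=G_N(p)$. Since $B_N(\varepsilon)\ge(1-p)N$,

$$G_N(p)\le T^2\sqrt{\frac{Z}{(\rho_T-p)N}}.\qquad\square$$

*Remark 3.7.* For $m>1/2$, Theorem 2.1 and (2.9) give $t_k\le m/(2m-1)$. Under Assumption H, (3.2) then gives $\sum\|g_k\|^2<\infty$. The substance of Theorem 3.6 lies in the range $m\le1/2$.

*Remark 3.8.* PRP$^+$ and VPRP satisfy (2.6) with $\kappa=1$. Under (2.3) and (2.5), HS$^+$ satisfies it with $\kappa=1/((1-\sigma)c)$. Suppose that any of these parameters is capped at $b\|g_{k+1}\|/\|g_k\|$, where $b\ge1$ is fixed and may be arbitrarily large. Then Theorem 3.5 applies, provided that (2.5) holds. For VPRP, capped or not, (2.5) holds automatically with $c=1-1/\nu$.

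## 4. Worst-Case Examples

As in Powell's approach [4], we prescribe the iterates and gradients and then fit a function to them. The constants $0<\delta<\sigma<1$ are arbitrary. The examples use admissible strong Wolfe steps and do not refer to a particular line search routine.

The directions of MPRP and VPRP depend only on the gradients. For either rule, call a finite sequence of nonzero vectors $g_1,\dots,g_H$ a *chain* if the directions given by (1.3) satisfy (2.4) for $k<H$. Rotations and positive scalings preserve chains. We write $e_1,\dots,e_n$ for the standard basis, and we call a sequence indexed by $j$ *negligible* if it is $O(j^{-r})$ for every $r$. Fix $\psi\in C^\infty(R^n)$ with $\psi=1$ for $\|x\|\le1/2$ and $\psi=0$ for $\|x\|\ge1$.

### 4.1. Two Constructions

**Lemma 4.1.** *Let $n\ge2$, and let $F:R^n\to R$ have a Lipschitz gradient and vanish for $\|x\|\ge2$. For all large $j$, let there be given a chain $g_{j,1},\dots,g_{j,H_j}$, an index $P_j$ with $1\le P_j<H_j\le j$, a number $\eta_j\le j^{-20}$, and points $z_{j,k}$ of norm at most $2$ for $P_j<k\le H_j$. Assume the following.*

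*(a) $\|g_{j,k}\|\le\eta_j$ for $k\le P_j$, and $\|u_{j,k}-e_1\|\le\eta_j$ for $k\ge P_j$.*

*(b) For each $j$, the points $z_{j,k}$ lie on a line $\Gamma_j$ parallel to $e_1$, their first coordinates increase with $k$, and*

$$F(z_{j,k})=0,\qquad e_1^T\nabla F(z_{j,k})=0,\qquad\|g_{j,k}-\nabla F(z_{j,k})\|\le\eta_j.$$

*(c) The balls of radius $j^{-5}$ about $z_{j,k}$ are pairwise disjoint over all $j,k$.*

*(d) $\|g_{j+1,1}\|\le j^{-30}\ell_{j,H_j}$.*

*Then there are a function $f$ satisfying Assumption H and a run on $f$ with strong Wolfe steps whose gradient sequence consists of the chains with $j\ge j_0$, for some $j_0$, with two extra vectors after each chain. If $F\in C^\infty$ and $\eta_j$ is negligible, then $f\in C^\infty$.*

*Proof.* Throughout, $j\ge j_0$ with $j_0$ sufficiently large. We abbreviate $H=H_j$ and $P=P_j$.

*Placing a chain.* Let $x_{j,P}$ be the point of $\Gamma_j$ with first coordinate $-4-1/j$. For $P\le k<H$, move from $x_{j,k}$ along $u_{j,k}$ until the first coordinate equals that of $z_{j,k+1}$, and call the result $x_{j,k+1}$. Then move along $u_{j,H}$ to the point $x_{j,H+1}$ with first coordinate $4+1/j$. By (a), all these points are within $O(\eta_j)$ of $\Gamma_j$. In particular,

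$$x_{j,k}-z_{j,k}=O(\eta_j)\qquad(P<k\le H). \tag{4.1}$$

For $k=P-1,\dots,1$, put $x_{j,k}=x_{j,k+1}-\lambda u_{j,k}$. Here $\lambda\in(0,j^{-4}]$ is chosen so that $x_{j,k}$ is at distance at least $j^{-6}$ from $x_{j,k+1},\dots,x_{j,P}$. This is possible because the excluded values of $\lambda$ have measure at most $2j^{-5}$. These points lie within $j^{-3}$ of $x_{j,P}$.

*Joining two chains.* Consider the hyperplane through $x_{j,H+1}$ normal to $g_{j,H}$ and the hyperplane through $x_{j+1,1}$ normal to $g_{j+1,1}$. A comparison of volumes gives a point $x_{j,H+2}$ within $j^{-3}$ of $(20+1/j)e_1$ and at distance at least $j^{-4}$ from both. Let $g_{j,H+1}$ and $g_{j,H+2}$ be the positive multiples of $x_{j,H+1}-x_{j,H+2}$ and $x_{j,H+2}-x_{j+1,1}$ with norms $j^{20}\|g_{j+1,1}\|$ and $j^{10}\|g_{j+1,1}\|$, respectively.

Any two consecutive vectors $v,v'$ in the list $g_{j,H},g_{j,H+1},g_{j,H+2},g_{j+1,1}$ satisfy

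$$|v^Tv'|\ge j^{-5}\|v\|\,\|v'\|,\qquad\|v'\|=O(j^{-10})\|v\|.$$

For the first and last pairs, the first inequality follows from the choice of $x_{j,H+2}$. For the middle pair, it holds because both vectors make an angle less than $\pi/6$ with the first coordinate axis. The second relation follows from (d) and the chosen norms.

Hence $|v^Tv'|>\|v'\|^2$, and $\beta=0$ at all three transitions. The two extra directions therefore point to the prescribed next points, and chain $j+1$ starts with its negative gradient, as required. Condition (2.4) holds at the first transition because

$$\|g_{j,H+1}\|\le j^{-10}\ell_{j,H}\le\sigma|g_{j,H}^Tu_{j,H}|.$$

It holds at the other two because the direction is $-v$ and $\|v'\|\le\sigma\|v\|$.

*Fitting the function.* By (a), (b), and the last display, $|g_{j,k}^Tu_{j,k}|=O(\eta_j)$ for all $k\le H+2$, and the two extra vectors have norm $O(\eta_j)$. All step lengths are bounded. Let $V_{j,k}$ be the sum of $|g^Ts|$ over the step leaving $x_{j,k}$ and all later steps of the whole run. These values satisfy (2.2), since $\delta<1$, and

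$$V_{j,k}=O(\zeta_j),\qquad\zeta_j:=\sum_{i\ge j}i\eta_i=O(j^{-18}).$$

Both $V_{j,k}-F(x_{j,k})$ and $g_{j,k}-\nabla F(x_{j,k})$ are $O(\zeta_j)$. For $P<k\le H$, this follows from (b) and (4.1). For the other indices, $F$ vanishes near $x_{j,k}$ and $g_{j,k}=O(\eta_j)$.

By (c), (4.1), and the placement of the remaining points, the balls of radius $j^{-7}$ about the $x_{j,k}$ are pairwise disjoint. Define

$$E(x)=\sum_{j,k}\psi\big(j^7(x-x_{j,k})\big)\Big[V_{j,k}-F(x_{j,k})+\big(g_{j,k}-\nabla F(x_{j,k})\big)^T(x-x_{j,k})\Big].$$

There are at most $j+2$ terms with index $j$, and their derivatives of order $r$ are $O(\zeta_jj^{7r})$. The series therefore converges in $C^2$. If $\eta_j$ is negligible, it converges in every $C^r$.

Let $E_0\in C^\infty$ vanish for $\|x\|\le30$ and tend to $+\infty$ at infinity. Then $f=F+E+E_0$ is coercive, has a locally Lipschitz gradient, and satisfies $f(x_{j,k})=V_{j,k}$ and $\nabla f(x_{j,k})=g_{j,k}$. □

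The next lemma shows that MPRP can attain the growth rate permitted by (2.7). For a chain, put $q_k=-g_k^Td_k/\|g_k\|^2$.

**Lemma 4.2.** *Let $m<1/2$ and $b=(1-m)/m$. There is $C=C(m,\sigma)$ such that, for every integer $r\ge2$ and every $\gamma>0$, some MPRP chain $g_1,\dots,g_r$ in the span of $e_1,e_2$ satisfies $g_r=\gamma e_2$ and, for all $k\le r$, $1\le q_k\le1/m$ and*

$$\|g_k-\gamma m^{r-k}e_2\|\le C\gamma m^{r-k}b^{-k},\qquad\|u_k-e_1\|\le Cb^{-k},\qquad C^{-1}b^k\le t_k\le Cb^k. \tag{4.2}$$

*Proof.* Let $J$ be the rotation of the plane with $Je_2=e_1$. Start from any $g_1\ne0$, and write $d_k=-q_kg_k+\tau_kJg_k$, so that $q_1=1$ and $\tau_1=0$. Given $q_k>0$ and $\tau_k\ge0$, let $w_k$ be the positive root of

$$q_k=\tau_kw+m\sigma q_k(1+w^2). \tag{4.3}$$

Define

$$g_{k+1}=\frac{g_k+w_kJg_k}{m(1+w_k^2)}.$$

Direct calculation and (4.3) give

$$\|g_{k+1}\|=\frac{\|g_k\|}{m\sqrt{1+w_k^2}},\qquad g_{k+1}^Tg_k=m\|g_{k+1}\|^2,\qquad g_{k+1}^Td_k=\sigma g_k^Td_k.$$

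Thus (2.4) holds and $\beta_{k+1}=(1-m)\|g_{k+1}\|^2/\|g_k\|^2$. Taking inner products of $d_{k+1}$ with $g_{k+1}$ and $Jg_{k+1}$, we obtain

$$q_{k+1}=1+(1-m)\sigma q_k,\qquad\tau_{k+1}=b\,\frac{\tau_k+q_kw_k}{1+w_k^2}=b(\tau_k+m\sigma q_kw_k).$$

Hence $1\le q_k\le1/m$, $\tau_2>0$, and $\tau_k\ge\tau_2b^{k-2}$ for $k\ge2$. Since $t_k^2=q_k^2+\tau_k^2$ and $t_{k+1}\le1+bt_k$, the bounds on $t_k$ follow. Moreover, (4.3) gives $w_k\le q_k/\tau_k=O(b^{-k})$ for $k\ge2$.

Rotate and scale the first $r$ vectors so that $g_r=\gamma e_2$. The angle between $g_k$ and $e_2$ is at most $\sum_{i\ge k}w_i=O(b^{-k})$, and

$$\|g_k\|=\gamma m^{r-k}\prod_{i=k}^{r-1}\sqrt{1+w_i^2}=\gamma m^{r-k}\big(1+O(b^{-2k})\big).$$

Finally, $u_k=Jg_k/\|g_k\|+O(b^{-k})$. These estimates give (4.2). □

We shall extend these chains by vectors with $g_{k+1}\perp d_k$. Such a step satisfies (2.4) and gives $q_{k+1}=1$. The projection of $g_k$ onto $d_k^\perp$ has norm $S_k\|g_k\|$, where

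$$S_k=\sqrt{1-q_k^2/t_k^2}.$$

### 4.2. The Number of Large Gradients

**Theorem 4.3.** *Let $0<m<1/2$. There are $f\in C^\infty(R^2)$ and an MPRP run with strong Wolfe steps such that Assumption H holds and*

$$\lim_{N\to\infty}\frac{\ln\ln N}{N}B_N(\varepsilon)=\ln\frac{1-m}{m}\qquad(0<\varepsilon\le e^{-2}).$$

*Proof.* Let $\varphi(\xi)=e^{-1/\xi}$ for $\xi>0$ and $\varphi(\xi)=0$ otherwise. For $x=(\xi,\xi')$, put $F(x)=\psi(x/2)\,\xi'\varphi(\xi)$. Then $F(\xi,0)=0$ and $\nabla F(\xi,0)=\varphi(\xi)e_2$ for $0<\xi<1$.

Let $b=(1-m)/m$. For large $j$, define the following integers, whose index $j$ we usually omit:

$$h=\lceil\ln j\cdot\ln\ln j\rceil,\qquad r=\Big\lceil\frac{h\ln(120h)}{\ln b}\Big\rceil,\qquad H=r+h,\qquad P=\lfloor r/2\rfloor.$$

*The points.* We take $z_{j,k}=(\xi_k,0)$. For $P<k\le r$, let

$$1/\xi_k=2+1/j+(r-k)\ln(1/m).$$

The map $\xi\mapsto1/\xi$ sends the interval of radius $j^{-5}$ about $\xi_k$ into the interval of radius $j^{-3}$ about $1/\xi_k$. These latter intervals are pairwise disjoint over all large $j$ and all such $k$. Also $\xi_k<1/2$.

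Proceeding by induction on $j$, choose $\xi_{r+1}<\dots<\xi_H$ in $[3/5,7/10]$ with mutual distances at least $1/(40h)$. We also require distance greater than $2i^{-5}$ from each point chosen in this interval at an earlier stage $i$. The points can be selected one at a time and then ordered. Indeed, the first requirement excludes measure at most $1/20$, and the second excludes at most $\sum_i4h_ii^{-5}<1/20$ if the induction starts late enough. Thus condition (c) of Lemma 4.1 holds.

Put $\gamma_k=\varphi(\xi_k)$. Then $\gamma_k=\gamma_rm^{r-k}$ for $P<k\le r$, and $\gamma_k>e^{-2}$ for $k>r$. Moreover,

$$1+\frac1{40h}\le\frac{\gamma_{k+1}}{\gamma_k}\le e^{4/7+1/j}<2\qquad(r\le k<H). \tag{4.4}$$

*The chain.* Take $g_1,\dots,g_r$ from Lemma 4.2 with $\gamma=\gamma_r$. For $r\le k<H$, choose $g_{k+1}\perp d_k$ with norm $\gamma_{k+1}$ and $g_{k+1}^Tg_k\ge0$. Then $g_{k+1}^Tg_k=S_k\gamma_k\gamma_{k+1}$. As long as $S_k\ge2m$, (4.4) shows that the first case of (2.1) applies, and

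$$t_{k+1}\ge\beta_{k+1}\frac{\gamma_k}{\gamma_{k+1}}t_k=\Big(\frac{\gamma_{k+1}}{\gamma_k}-S_k\Big)t_k\ge\frac{t_k}{40h}. \tag{4.5}$$

We have $t_r\ge C^{-1}(120h)^h$. For large $j$, induction therefore gives $t_k\ge C^{-1}3^h$, and hence $S_k\ge2m$, for all $r\le k\le H$.

By (2.10) and (4.2), $u_k-e_1=O(h3^{-h})$ in this range. Orthogonality and the choice of signs then give $g_k-\gamma_ke_2=O(h3^{-h})$. Together with (4.2), this verifies (a) and (b) with the negligible error

$$\eta_j=O\big(m^{r/2}+b^{-r/2}+h3^{-h}\big).$$

Since $r$ is nondecreasing in $j$, we have $\|g_{j+1,1}\|=O(m^r)$. Also $t_H=O(b^{r+h})$, because $t_{k+1}\le1+bt_k$. Thus

$$\|g_{j+1,1}\|/\ell_{j,H}=O\big((1-m)^rb^h\big).$$

This is negligible because $r/h\to\infty$, so (d) holds. Lemma 4.1 gives a $C^\infty$ function and a run.

*The count.* Chain $i$ and its two extra vectors occupy $H_i+2\sim h_i\ln h_i/\ln b$ iterations. At least $h_i$ of these have gradient norm above $e^{-2}$. Suppose that $j$ is the last stage completed by iteration $N$. Since $h_i$ is nondecreasing and $H_{j+1}=o(j)$,

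$$N\le(1+o(1))\frac{\ln h_j}{\ln b}\sum_{i=j_0}^jh_i\le(1+o(1))\frac{\ln h_j}{\ln b}B_N(\varepsilon).$$

Now $\ln h_j\sim\ln\ln j$ and $j\le N+j_0$. Hence $\liminf B_N(\varepsilon)\ln\ln N/N\ge\ln b$. The matching upper bound is (3.12). □

### 4.3. The Quantile Threshold

**Theorem 4.4.** *Let $0<m<1/2$ and $\rho=\ln(1-m)/\ln m$. For each $p\in(\rho,1)$, there are a function on $R^3$ and an MPRP run with strong Wolfe steps such that Assumption H holds and*

$$\liminf_{N\to\infty}G_N(p)\ln N>0.$$

*Proof.* Let $Q$ be the rotation about $e_1$ through the angle $\arccos m$. For integers $i\ge1$ and $|l|\le2^{i+1}$, put

$$o_{i,l}=2^{-i-1}l\,e_1+2^{-i}e_3,\qquad v_{i,l}=\begin{cases}2^{-i}m^{-l}e_2,&l\le0,\\2^{-i}Q^le_2,&l>0.\end{cases}$$

Define

$$F(x)=\sum_{i,l}\psi\big(2^{i+3}(x-o_{i,l})\big)\,v_{i,l}^T(x-o_{i,l}).$$

The terms have disjoint supports inside $\|x\|<2$ and uniformly bounded Hessians. The series and its gradient converge uniformly. Hence $\nabla F$ is Lipschitz.

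Fix $p'\in(\rho,p)$ and a large constant $A$. For large $j$, put

$$H=\lceil A\ln j\rceil,\qquad r=\lceil p'H\rceil,\qquad P=\lfloor r/2\rfloor.$$

Choose $i$ with $2^i\le H<2^{i+1}$, and set $\gamma=2^{-i}$ and $z_{j,k}=o_{i,k-r}+e_1/j$. These points satisfy (c). Since $1/j<2^{-i-4}$ and $v_{i,l}\perp e_1$, we have $F(z_{j,k})=0$ and $\nabla F(z_{j,k})=v_{i,k-r}$.

Take $g_1,\dots,g_r$ from Lemma 4.2. For $r\le k<H$, project $g_k$ onto $d_k^\perp$, rescale it to norm $\gamma$, and rotate it about $u_k$ through the angle $\arccos(m/S_k)$. Call the result $g_{k+1}$. This is defined when $t_k$ is large, and it gives

$$g_{k+1}^Tg_k=m\gamma^2,\qquad\beta_{k+1}=1-m,\qquad t_{k+1}^2=1+(1-m)^2t_k^2.$$

With $b=(1-m)/m$, we have $b^r(1-m)^{H-r}=m^{\rho H-r}$. By (4.2) and induction, the construction is valid for large $j$, with

$$t_k\ge C^{-1}m^{-(p'-\rho)H}\quad(r\le k\le H),\qquad t_H=O(m^{\rho H-r}). \tag{4.6}$$

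It follows from (2.10) that $u_k-e_1=O(Hm^{(p'-\rho)H})$ for $k\ge r$. By construction,

$$g_{k+1}=Qg_k+O\big(1/t_k+\|u_k-e_1\|\big).$$

Since $Q$ is an isometry, these errors at most add. Thus (a) and (b) hold with

$$\eta_j=O\big(m^{r/2}+b^{-r/2}+H^2m^{(p'-\rho)H}\big).$$

As $j$ grows, $\gamma$ does not increase and $r$ does not decrease, so $\|g_{j+1,1}\|=O(\gamma m^r)$. By (4.6), $\|g_{j+1,1}\|/\ell_{j,H}=O(m^{\rho H})$. If $A$ is large enough, then $\eta_j\le j^{-20}$ and (d) holds for all large $j$. Lemma 4.1 now applies.

In chain $j$, at least $(1-p')H_j-1$ gradients have norm $\gamma\ge1/H_j$. If iteration $N$ belongs to stage $j$, then at least $(1-p'-o(1))N$ of the first $N$ gradient norms are at least $1/H_j$. Since $p'<p$ and $j\le N+j_0$, for large $N$ we get

$$G_N(p)\ge\frac1{H_j}\ge\frac{1}{A\ln(N+j_0)+1}.\qquad\square$$

### 4.4. Methods without the Cap

**Theorem 4.5.** *There are $f\in C^\infty(R^2)$ and a run with strong Wolfe steps, common to PRP$^+$, HS$^+$, and VPRP, such that Assumption H holds, $g_k^Td_k=-\|g_k\|^2$ for all $k$, and*

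$$B_N(e^{-2})/N\to1.$$

*Proof.* Use $F$, $h=h_j$, and the $h$ points in $[3/5,7/10]$ from Theorem 4.3. Relabel these points as $\xi_2<\dots<\xi_{h+1}$, and put $\gamma_k=\varphi(\xi_k)$, $P=1$, and $H=h+1$.

Start a VPRP chain with $g_1=-\gamma_1e_1$ and $g_2=\gamma_2e_2$. Continue with $g_{k+1}\perp d_k$, $\|g_{k+1}\|=\gamma_{k+1}$, and $g_{k+1}^Tg_k\ge0$. Then $t_2\ge\gamma_2/\gamma_1$, and (4.5) holds for $k\ge2$. Choose $\gamma_1>0$ successively for each $j$, so small that

$$\gamma_1\le(120h)^{-h},\qquad\|g_{j+1,1}\|\le j^{-40}\ell_{j,H}.$$

As before, (a)–(d) hold with negligible $\eta_j$. Within each chain the three parameters coincide, because $g_{k+1}^Td_k=0$, $g_k^Td_k=-\|g_k\|^2$, and $0\le g_{k+1}^Tg_k<\|g_{k+1}\|^2$.

We follow the proof of Lemma 4.1 with a different return path. From $x_{j,H+1}$, which tends to $(4,0)$, pass through $(1/j,-6)$ and $(-5+1/j,-3)$ to $x_{j+1,1}$, which tends to $(-4,0)$. Give the three extra gradients the directions opposite to these steps, and norms $j^{30}$, $j^{20}$, and $j^{10}$ times $\|g_{j+1,1}\|$.

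The negative gradients from $-g_{j,H}$ to $-g_{j+1,1}$ then have the limiting directions

$$(0,-1),\quad(-4,-6),\quad(-5,3),\quad(1,3),\quad(1,0).$$

Consecutive inner products in this list are positive. Hence consecutive gradients $v,v'$ on the return path satisfy $v^Tv'>\|v'\|^2$ for large $j$. Condition (2.4) holds as in Lemma 4.1, and so $d_k^Ty_k>0$. All three parameters therefore vanish on the return path. The function is fitted exactly as before.

Of the $h_j+4$ gradients in stage $j$, $h_j$ have norm above $e^{-2}$. Since $h_j\to\infty$ and $h_j=o(j)$, the claim follows. □

Thus (2.7) cannot be omitted from Theorem 3.5.

## 5. Conclusions

For MPRP with Wolfe steps and a bounded level set, subsequential convergence of the gradients improves to convergence with density one, even without Lipschitz continuity. Under Assumption H and for $m<1/2$, the worst-case number of gradients above a fixed small tolerance is asymptotic to $\ln\frac{1-m}{m}\cdot N/\ln\ln N$, already in dimension two. In dimension three, the fraction $\ln(1-m)/\ln m$ separates the quantiles with a guaranteed polynomial rate from those whose worst-case rate is logarithmic. The cutoff in (2.1) is responsible for these guarantees, since PRP$^+$, HS$^+$, and VPRP need not be nearly stationary on any positive fraction of their iterations.

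We have not shown that the exponent $1/2$ in (3.13) is optimal, and we have not settled whether the whole gradient sequence tends to zero when $m=1/2$.
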